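\documentclass[a4paper]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{microtype}
\usepackage{booktabs}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage[bookmarks=false]{hyperref}

\theoremstyle{plain}
\newtheorem{example}{Example}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vy}{\mathbf{y}}
\newcommand{\vz}{\mathbf{z}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\vc}{\mathbf{c}}
\newcommand{\cl}{\mathrm{C}}
\newcommand{\dom}{\mathcal{D}}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{Faithfulness without Simplicity: A Threshold at Four Features
for Globally Faithful Explanations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A feature attribution is \emph{globally qualitatively faithful} if the sign
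of a score correctly predicts the effect of every change of that feature,
however large. We ask whether a classifier with such explanations has to be
simple, and measure simplicity by the Betti numbers of its decision regions.
For every number $k$ of features, we determine the supremum of every Betti
number over all classifiers whose Gradient-scores are globally faithful.
A region has at most $2^{k-1}$ components, and with three features it has at
most one hole. From four features on, all Betti numbers in degrees
$1,\dots,k-2$ are unbounded, even for analytic classifiers.
The same threshold appears when features are duplicated. Every binary
classifier with a smooth logit on a box can be rewritten over four copies of
each feature so that Gradient-scoring becomes globally strongly faithful,
while the predictions on the original inputs are unchanged and each score is
merely split between two copies. Three copies do not suffice.
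\end{abstract}

\section{Introduction}

Feature attributions are often read as advice. If income has a positive score
in a credit decision, the applicant expects a higher income to improve their
chances. Potyka, Yin and Toni \cite{potyka2022} formalized this reading as
\emph{qualitative faithfulness}. The property is \emph{global} if the advice
is right for changes of any size, and \emph{strong} if, in addition, a zero
score means that changing the feature has no effect. They proved that
Gradient-scoring, which scores features by partial derivatives, is globally
faithful to every differentiable monotonic classifier.

Monotonic classifiers are simple: their non-empty decision regions are in one
piece and have no holes. It is natural to ask how much of this simplicity is
forced by faithfulness itself. Suppose that an audit has tested every change of
a single feature at every input and has never found a misleading score.
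What do we then know about the classifier? We consider two versions of
this question.
\begin{description}
\item[Shape:] How complicated can the decision regions be if Gradient-scoring
is globally faithful?
\item[Encoding:] Can an arbitrary classifier be made to pass the audit by
duplicating its features, without changing its predictions or what its
scores say?
\end{description}

For the first question, let $B(k,j)$ be the supremum of the $j$-th Betti
number of a decision region, taken over all classifiers with $k$ features to
which Gradient-scoring is globally faithful. We prove
(Propositions \ref{prop_general}, \ref{prop_three} and \ref{prop_four}) that
\begin{equation}
\label{eq_main}
B(k,j)=
\begin{cases}
2^{k-1} & \text{if } j=0,\\
1 & \text{if } k=3 \text{ and } j=1,\\
\infty & \text{if } k\geq 4 \text{ and } 1\leq j\leq k-2,\\
0 & \text{otherwise.}
\end{cases}
\end{equation}
The upper bounds assume nothing about the architecture or size of the model.
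Up to three features, faithfulness alone yields the same bounds as a logit that
is affine in each feature. With four features, it no longer limits the number
of holes.

The construction behind the infinite entries also answers the second question.
Four copies of each feature suffice for every binary classifier with a smooth
logit (Proposition \ref{prop_extension}), and four is optimal
(Proposition \ref{prop_three_copies}). Hence, global strong faithfulness
depends on how the inputs are encoded. Once redundant features are allowed, it
excludes no smooth binary decision rule.

\section{Related Work}

Our faithfulness notions come from \cite{potyka2022}, and Gradient-scoring goes
back to \cite{baehrens2010}. On the basis of an example with one feature,
\cite{potyka2022} suggests that global faithfulness is out of reach for
non-monotonic classifiers. With several features, the right condition is
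weaker: the effect of a feature must be monotonic, but its direction can depend
on the other features (Proposition \ref{prop_char}). Such reversals are
familiar from generalized utility independence in decision theory
\cite{fishburn1974}.

Betti numbers are an established measure of the complexity of decision regions.
Known bounds for neural networks depend on the size of the network
\cite{bianchini2014,gharesifard2026}. The results closest to ours come from real
geometry. Basu, Gabrielov and Vorobjov \cite{basu2013} show that graphs of
monotone functions in their sense are topologically regular cells. Their
definition fixes one direction per variable. Reversals do occur for
\emph{multi-affine} polynomials, which are affine in each variable. Basu and
Perrucci \cite{basu2022} show that the zero set of such a polynomial of degree
$d$ has at most $2^{d-1}$ components, and our bound on components is an
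elementary counterpart of theirs. Since $d\leq k$, the classical bounds of
real algebraic geometry \cite{milnor1964} limit all Betti numbers in the
multi-affine case in terms of $k$. Equation \eqref{eq_main} determines which of
these finiteness statements survive when ``affine in each variable'' is
weakened to ``monotonic in each variable, in a direction that may vary''.
We are not aware of earlier results on higher Betti numbers for this class.

Duplicating variables to simplify the dependence on each of them is the idea of
the polar form, or blossom \cite{ramshaw1989}: a polynomial of degree $d$ is the
diagonal of a symmetric multi-affine function of $d$ variables. There are
non-polynomial blossoms for Chebyshev spaces \cite{pottmann1993}, where the
number of variables grows with the dimension of the space. We give up symmetry
and keep only a sign condition. In return, four variables suffice for all smooth
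functions of one variable. The interpolation identities that we use are
classical \cite{deboor2005}.

Anders et al.\ \cite{anders2020} showed that redundant features allow
explanations to be manipulated without changing predictions on the data. We
use the same freedom away from the data, but keep the explanations and enforce
faithfulness on the whole domain. A Lipschitz model can also be made monotonic
by adding a steep linear function \cite{nolte2023}. As
Example \ref{exp_trivial} shows, this erases the information in the signs of the
scores.

\section{Preliminaries}

Inputs $\vx=(x_1,\dots,x_k)$ range over a box $\dom=D_1\times\dots\times D_k$,
where each $D_i$ is a compact interval of positive length. We write
$(\vx_{-i},t)$ for $\vx$ with its $i$-th entry set to $t$. The
\emph{sections} of $f:\dom\to\R$ are the functions $t\mapsto f(\vx_{-i},t)$.
A function on $\dom$ is differentiable (smooth) if it extends to a
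differentiable ($C^\infty$) function on a neighbourhood of $\dom$. Its
\emph{critical values} are its values at points where its gradient is zero.

A \emph{classifier} $\cl$ consists of continuous functions
$\cl_l:\dom\to[0,1]$, one for each of finitely many labels $l$, that sum to $1$.
The \emph{binary classifier with logit $f$} has $\cl_1=\phi(f)$ and
$\cl_0=\phi(-f)$, where $\phi(t)=1/(1+e^{-t})$. An \emph{attribution method}
assigns a score vector $s_l(\vx)\in\R^k$ to every label and input.
\emph{Gradient-scoring} is the method $s_l=\nabla\cl_l$.

\begin{definition}[Global Faithfulness \cite{potyka2022}]
An attribution method is \emph{globally (qualitatively) faithful} to $\cl$ if
\begin{equation}
\label{eq_faithful}
\sgn\frac{\cl_l(\vx_{-i},t)-\cl_l(\vx)}{t-x_i}=\sgn s_l(\vx)_i
\qquad\text{for all } t\in D_i\setminus\{x_i\}
\end{equation}
holds for all $l,\vx,i$ with $s_l(\vx)_i\neq0$. It is \emph{globally strongly
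faithful} if \eqref{eq_faithful} holds for all $l,\vx,i$.
\end{definition}

A \emph{decision region} is a set $A=\{\vx\in\dom\mid\cl_l(\vx)>\theta\}$ for
some label $l$ and threshold $\theta$. Its Betti number $b_j(A)$ is the
dimension of the singular homology $H_j(A)$ with rational coefficients.
Intuitively, $b_0$ counts components, $b_1$ counts independent loops around
holes, and $b_j$ counts their $j$-dimensional analogues. We use two standard
facts \cite{spanier1966}. First, an open subset of $\R^n$, $n\geq1$, has $b_j=0$
for $j\geq n$. Second, by Alexander duality, if a non-empty compact subset of the
sphere $\R^2\cup\{\infty\}$ has exactly $n$ connected components, then its
complement has $b_1=n-1$.

\section{Faithfulness and Decision Regions}

\subsection{Linewise Monotonicity}

We begin by identifying the classifiers that our question is about.

\begin{definition}[Linewise Monotonicity]
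A function on $\dom$ is \emph{linewise monotonic} if each of its sections is
non-decreasing or non-increasing. A classifier is linewise monotonic if every
$\cl_l$ is.
\end{definition}

\begin{proposition}
\label{prop_char}
Let $\cl$ be a classifier.
\begin{enumerate}
\item If some attribution method is globally strongly faithful to $\cl$, then
every section of every $\cl_l$ is strictly monotonic or constant.
\item If $\cl$ is differentiable, Gradient-scoring is globally strongly faithful
iff, for all $l$ and $i$, the sign of $\partial\cl_l/\partial x_i$ does not depend
on $x_i$.
\item If $\cl$ is differentiable, Gradient-scoring is globally faithful iff
$\cl$ is linewise monotonic.
\end{enumerate}
\end{proposition}
\begin{proof}
The quotient in \eqref{eq_faithful} is symmetric in its two points. Under strong
faithfulness, the scores and the difference quotients along a section therefore
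all have one sign. This gives item 1 and one direction of item 2. The other
direction is the mean value theorem.

For item 3, let $h$ be a section. If $h$ is monotonic and $h'(s)\neq0$, then the
difference quotients between $s$ and nearby points have the sign of $h'(s)$, and
monotonicity extends this to all points. If $h$ is not monotonic, there are
$s,t$ with $h'(s)>0>h'(t)$. Faithfulness would make the difference quotient
between $s$ and $t$ both positive and negative.
\end{proof}

Since $\phi'>0$, the condition in item 2 can be checked on the logit of a binary
classifier. In particular, it holds for every multi-affine logit.

\begin{example}
\label{exp_product}
Gradient-scoring is globally strongly faithful to the classifier with logit
$x_1x_2\cdots x_k$ on $[-1,1]^k$. For $k\geq2$, this classifier is not monotonic.
Its region $\{\cl_1>1/2\}$ has $2^{k-1}$ components, one for each orthant
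in which the product is positive.
\end{example}

\subsection{Bounds for Any Number of Features}

For the upper bounds, we rescale the domain to $[0,1]^k$ and write a decision
region as $A=\{f>0\}$, where $f=\cl_l-\theta$. By Proposition \ref{prop_char},
it suffices to assume that $f$ is continuous and linewise monotonic. The bounds
thus also apply if any method is globally strongly faithful to the classifier.
For $z\in[0,1]$, let $f_z=f(\cdot,z)$ be the function on $[0,1]^{k-1}$ obtained
by fixing the last feature, and let
\[
K=\{f_0\leq0\}\cap\{f_1\leq0\}.
\]

\begin{proposition}
\label{prop_general}
Let $f$ be continuous and linewise monotonic. Then $b_0(A)\leq2^{k-1}$.
If $k\geq2$, then $A$ is homotopy equivalent to $(0,1)^{k-1}\setminus K$.
Furthermore, $b_j(A)=0$ for all $j\geq\max\{1,k-1\}$.
\end{proposition}
\begin{proof}
Starting from a point of $A$, move each feature in turn to an endpoint of its
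domain, in a direction in which $f$ does not decrease. This path stays in $A$
and ends in a corner. The corners are paired by the $2^{k-1}$ edges in the last
direction, and an edge lies in $A$ if both its ends do.
Hence, $b_0(A)\leq2^{k-1}$.

For $k=1$, the set $A$ is an interval, so let $k\geq2$. The projection of $A$
along the last feature is $U=[0,1]^{k-1}\setminus K$, and its fibres are
intervals. With $t^+=\max\{t,0\}$, the function $f_1^+/(f_0^++f_1^+)$ is
continuous on $U$, and its graph lies in $A$. Moving linearly in the fibres
deformation retracts $A$ onto this graph, so $A$ is homotopy equivalent to $U$.
Now push each point of $U$ towards the centre of the cube by a continuously
varying positive fraction of the way, so small that it moves less than its
distance to $K$. This shows that $U$ is homotopy equivalent to
$(0,1)^{k-1}\setminus K$. The latter set is open in $\R^{k-1}$, which gives the
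last claim.
\end{proof}

\subsection{Three Features}

With one or two features, decision regions have no holes by
Proposition \ref{prop_general}. With three features, $K$ is a compact subset of
the square $S=[0,1]^2$. We call a component of $K$ \emph{inner} if it does not
meet the boundary $\partial S$. Holes of $A$ come from inner components.

\begin{proposition}
\label{prop_three}
If $k=3$ and $f$ is continuous and linewise monotonic, then $K$ has at most one
inner component. We have $b_1(A)=1$ if it has one, and $b_1(A)=0$ otherwise.
\end{proposition}
\begin{proof}
The complement of $(0,1)^2\setminus K$ in the sphere consists of the inner
components of $K$ and one further component, which contains $\partial S$.
The second claim therefore follows from the first by
Proposition \ref{prop_general} and Alexander duality.

For the first claim, let $N_z=\{f_z\leq0\}$ and $P=S\setminus(N_0\cup N_1)$.
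By monotonicity in $z$, every $N_z$ contains $K$ and is disjoint from $P$. Each of
$N_z$, $S\setminus N_z$ and $K$ meets every row and every column of $S$ in a
possibly empty interval. Rectangles and quadrants below are closed, axis-parallel
and contained in $S$. We use three observations.

\begin{description}
\item[(O1)] \emph{On a rectangle, $f_z$ attains its maximum and its minimum at
corners.} This follows by moving one coordinate at a time.

\item[(O2)] \emph{If two opposite corners of a rectangle are in $N_z$ and the
other two are not, then the quadrant pointing away from the rectangle at either
of the first two corners lies in $N_z$.} By symmetry, consider the lower left
corner of $[\alpha,\alpha']\times[\beta,\beta']$. For $s\leq\alpha$,
monotonicity in the two rows gives $(s,\beta)\in N_z$ and
$(s,\beta')\notin N_z$. Monotonicity in the column then gives $(s,t)\in N_z$ for
all $t\leq\beta$.

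\item[(O3)] \emph{If a rectangle $R$ is disjoint from $P$ and has one side in
$N_0$ and the opposite side in $N_1$, then $K\cap R$ is connected and meets both
other sides.} Each axis-parallel segment joining the first two sides is covered
by the closed sets $N_0$ and $N_1$ and meets both. So it meets $K$ in a non-empty
interval. A compact set that projects onto an interval with connected fibres is
connected.
\end{description}

\emph{One inner component.} Let $p$ lie in an inner component, and consider the
four axis-parallel rays from $p$ to $\partial S$. None of their ends is in $K$, as
otherwise the whole ray would be. Two opposite ends cannot both lie outside $N_0$,
or both outside $N_1$, since $p$ lies between them. Hence, each end lies in exactly
one $N_e$, $e\in\{0,1\}$. The whole ray then lies in $N_e$, and we call $e$ its
\emph{colour}. Opposite rays have different colours, and no ray meets $P$.
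Call a quadrant at $p$ \emph{mixed} if its two rays have different colours.

Every mixed quadrant $Q$ meets $P$. Otherwise, its corner opposite to $p$ lies in
$N_e$ for some $e\in\{0,1\}$. The side joining this corner to the end of the ray
of colour $e$ lies in $N_e$, and the opposite side is the ray of colour $1-e$.
By (O3), $K\cap Q$ connects $p$ to $\partial S$, a contradiction.

\emph{Two inner components.} Suppose that $p$ and $q$ lie in different inner
components. They share no row or column, so after reflections we have $p_1<q_1$
and $p_2<q_2$. Let $R$ be the rectangle that they span. Its other corners are
$r=(p_1,q_2)$ and $r'=(q_1,p_2)$. Neither is in $K$, since it would connect $p$
to $q$. Both lie on rays from $p$, so each lies in exactly one of $N_0,N_1$.
Replacing $z$ by $1-z$ if necessary, assume $r\in N_1\setminus N_0$.

\emph{Case 1: $r'\in N_0\setminus N_1$.} The upward and rightward rays at $p$ have
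different colours. So the lower left quadrant at $p$ is mixed and meets $P$. By
(O2), there is no $z$ for which both $f_z(r)$ and $f_z(r')$ are positive.
Thus, $\{z\mid f_z(r)>0\}$ and $\{z\mid f_z(r')>0\}$ are disjoint, non-empty and
open in $[0,1]$, and some $z$ belongs to neither. For this $z$, (O1) gives
$R\subseteq N_z$, so $R$ is disjoint from $P$. Its bottom side is in $N_0$ and its
top side in $N_1$. By (O3), $K\cap R$ connects $p$ to $q$, a contradiction.

\emph{Case 2: $r'\in N_1\setminus N_0$.} Now $R\subseteq N_1$ by (O1). The upward
and rightward rays at $p$ and the downward and leftward rays at $q$ have colour
$1$. The other four rays have colour $0$. From the mixed quadrants, choose
$a,b,c\in P$ with $a$ to the upper left of $p$, $b$ to the lower right of $p$, and
$c$ to the upper left of $q$. We first show that
\begin{equation}
\label{eq_positions}
a_2<q_2,\qquad b_1<q_1,\qquad b_1<c_1.
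\end{equation}
Since $(0,p_2)\notin N_1$ and $(0,q_2)\in N_1$, we have $(0,1)\in N_1$. All
corners of $[0,p_1]\times[q_2,1]$ are therefore in $N_1$. By (O1), this rectangle
does not contain $a$, so $a_2<q_2$. Exchanging the coordinates gives $b_1<q_1$.
Next, $b\notin N_1$ and $(b_1,p_2)\in N_1$ imply $(b_1,1)\in N_1$, whereas
$(c_1,q_2)\in N_1$ and $c\notin N_1$ imply $(c_1,1)\notin N_1$. As the segment
from $(0,1)$ to $(b_1,1)$ lies in $N_1$, we obtain $b_1<c_1$.

Consider the rectangle spanned by $a$ and $b$. Its corner $v=(b_1,a_2)$ lies in
$R\subseteq N_1$ by \eqref{eq_positions}. Its corner $v'=(a_1,b_2)$ lies in $N_0$
by (O2), applied to $R$ with $z=0$. The rectangle contains $p$, so by (O1) every
$N_z$ contains $v$ or $v'$. The non-empty closed sets $\{z\mid v\in N_z\}$ and
$\{z\mid v'\in N_z\}$ thus cover $[0,1]$ and have a common element $z$. By (O2),
the upper right quadrant at $v$ lies in this $N_z$. By \eqref{eq_positions} and
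$c_2>q_2$, that quadrant contains $c\in P$, a contradiction.
\end{proof}

The bound is attained by a multi-affine logit.

\begin{example}
\label{exp_ring}
Take the logit $-(x_1x_2+x_1x_3+x_2x_3)-\frac12$ on $[-1,1]^3$ and the region
$A=\{\cl_1>1/2\}$. Setting $x_3=\pm1$ shows that, before rescaling, $K$ is given by
\[
(1+x_1)(1+x_2)\geq\tfrac12\quad\text{and}\quad(1-x_1)(1-x_2)\geq\tfrac12 .
\]
This set contains the origin and misses the boundary of the square.
Hence, $b_1(A)=1$.
\end{example}

\subsection{Four and More Features}

So far, multi-affine logits have been extremal, and one may expect this pattern to
continue. To see that it does not, we let two features choose a secant of a convex
function, and let the others choose where the secant is evaluated.

For smooth $h:\R\to\R$, the secant through the nodes $u$ and $v$ is
\begin{equation}
\label{eq_secant}
(L_{u,v}h)(c)=h(v)+(c-v)\int_0^1h'\big(v+s(u-v)\big)\,ds .
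\end{equation}
It is symmetric in $u$ and $v$, and it is the tangent if $u=v$. Differentiating
gives
\begin{equation}
\label{eq_node}
\frac{\partial}{\partial u}(L_{u,v}h)(c)
=(c-v)\int_0^1s\,h''\big(v+s(u-v)\big)\,ds .
\end{equation}
If $h''>0$, the sign of this derivative is the sign of $c-v$, which does not depend
on $u$. Intuitively, increasing one node always turns the secant in the same
direction about the other node. We also need the usual interpolation error formula
\cite{deboor2005}: for some $\xi$ depending on $u,v,c$,
\begin{equation}
\label{eq_error}
(L_{u,v}h)(c)=h(c)-\tfrac12h''(\xi)(u-c)(v-c).
\end{equation}

\begin{proposition}
\label{prop_four}
Let $k\geq4$, $1\leq j\leq k-2$ and $N\in\mathbb{N}$. There is an analytic binary
classifier with $k$ features to which Gradient-scoring is globally strongly faithful
and which has a decision region $A$, with threshold $1/2$, such that
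$b_j(A)\geq N$.
\end{proposition}
\begin{proof}
Let $m\geq2$ and $h(t)=t^2+\cos t$, so that $1\leq h''\leq3$. For $u,v\in\R$ and
$\vy\in\R^m$ with mean $\bar y$, define the analytic logit
\begin{equation}
\label{eq_F}
F(u,v,\vy)=(L_{u,v}h)(\bar y)-\frac1{m(m-1)}\sum_{i\neq i'}y_iy_{i'},
\end{equation}
where the sum is over ordered pairs. It is affine in each $y_i$. By
\eqref{eq_node}, $\partial F/\partial u$ has the sign of $\bar y-v$, and
$\partial F/\partial v$ has the sign of $\bar y-u$. By
Proposition \ref{prop_char}, Gradient-scoring is globally strongly faithful on
every box in $\R^{m+2}$.

Let $V(\vy)=\frac1{m(m-1)}\sum_i(y_i-\bar y)^2$. The term subtracted in
\eqref{eq_F} equals $\bar y^2-V(\vy)$. So \eqref{eq_error} gives
\begin{equation}
\label{eq_normal}
F(u,v,\vy)=\cos\bar y-w\cdot(u-\bar y)(v-\bar y)+V(\vy),
\end{equation}
where $w\in[\frac12,\frac32]$ depends on the point.

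\emph{Case $j\geq2$.} Take $m=j$. Define $\psi:\R^{m+2}\to\R^{m+1}$ and
$\iota:\R^{m+1}\to\R^{m+2}$ by
\[
\psi(u,v,\vy)=(u-v,\vy),\qquad
\iota(a,\vy)=(\bar y+\tfrac a2,\ \bar y-\tfrac a2,\ \vy).
\]
Then $\psi\circ\iota$ is the identity. For $n=1,\dots,N$, let
$o_n\in\R^{m+1}$ be the point with $a=0$ and all $y_i=(2n+1)\pi$. By
\eqref{eq_normal}, $F\leq-1$ on $\psi^{-1}(o_n)$. Hence, $\psi$ maps $\{F>0\}$
into $X=\R^{m+1}\setminus\{o_1,\dots,o_N\}$. The compact convex set
\[
W_n=\{(a,\vy)\mid 2n\pi\leq\bar y\leq(2n+2)\pi,\ \ a^2/8+V(\vy)\leq2\}
\]
has $o_n$ in its interior and contains none of the other removed points. The
spheres $\partial W_n$ therefore form a basis of $H_m(X)$. On $\partial W_n$, we
have
\[
F\circ\iota\geq\cos\bar y+a^2/8+V(\vy)\geq1 .
\]
Choose a box $\dom$ that contains all $\iota(\partial W_n)$, and let
$A=\dom\cap\{F>0\}$. These $N$ spheres lie in $A$, and $\psi$ maps their homology
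classes to independent classes. So $b_m(A)\geq N$.

\emph{Case $j=1$.} Take $m=2$ and use the region of the other label, where $F<0$.
Now let
\[
\psi(u,v,\vy)=(\bar y,\ u-\bar y),\qquad\iota(t,s)=(t+s,\ t+s,\ t,\ t).
\]
Again, $\psi\circ\iota$ is the identity. By \eqref{eq_normal}, $F\geq1$ on the
preimage of $o_n=(2n\pi,0)$. On the boundary of
$W_n=[(2n-1)\pi,(2n+1)\pi]\times[-2,2]$, we have
$F\circ\iota\leq\cos t-s^2/2\leq-1$. The same argument gives $N$ independent
loops in $\dom\cap\{F<0\}$ for a large box $\dom$.

In both cases $m+2\leq k$. Adding features that the classifier ignores changes
neither faithfulness nor the Betti numbers.
\end{proof}

\begin{example}
With four features and $c=(y_1+y_2)/2$, the logit \eqref{eq_F} is
\[
(u+v)\,c-uv-y_1y_2+\cos v+\frac{\cos u-\cos v}{u-v}\,(c-v),
\]
extended continuously to $u=v$. Along any single feature, it is strictly monotonic
or constant. If all four features are set to the same value $t$, it equals
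$\cos t$, so the decision alternates indefinitely as they grow together.
\end{example}

\subsection{Summary}

Proposition \ref{prop_general} and Example \ref{exp_product} give the first and the
last line of \eqref{eq_main}. Proposition \ref{prop_three} and
Example \ref{exp_ring} give the second, and Proposition \ref{prop_four} gives the
third. Table \ref{tab_betti} lists the first values. The upper bounds use only
continuity and linewise monotonicity, while all examples are analytic, binary and
have globally strongly faithful Gradient-scores. Demanding any of these additional
properties therefore leaves \eqref{eq_main} unchanged.

\begin{table}[t]
\caption{The supremum $B(k,j)$ of the $j$-th Betti number of a decision region
under global faithfulness.}
\label{tab_betti}
\begin{center}
\begin{tabular}{ccccccc}
\toprule
Features & $b_0$ & $b_1$ & $b_2$ & $b_3$ & $b_4$ & $b_5$\\
\midrule
1 & 1 & 0 & 0 & 0 & 0 & 0\\
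2 & 2 & 0 & 0 & 0 & 0 & 0\\
3 & 4 & 1 & 0 & 0 & 0 & 0\\
4 & 8 & $\infty$ & $\infty$ & 0 & 0 & 0\\
5 & 16 & $\infty$ & $\infty$ & $\infty$ & 0 & 0\\
6 & 32 & $\infty$ & $\infty$ & $\infty$ & $\infty$ & 0\\
\bottomrule
\end{tabular}
\end{center}
\end{table}

\section{Faithful Extensions}

The last example represents the cosine faithfully over four copies of one feature.
We now ask which classifiers can be represented in this way.

\begin{definition}[Extension]
Given $m_1,\dots,m_k\geq1$, let $\Delta(\vx)$ be the vector in which each $x_i$ is
repeated $m_i$ times. An \emph{extension} of a differentiable classifier $\cl$ is a
differentiable classifier $\widetilde\cl$ on $D_1^{m_1}\times\dots\times D_k^{m_k}$
with $\widetilde\cl_l(\Delta(\vx))=\cl_l(\vx)$ for all $l$ and $\vx$. It
\emph{preserves explanations} if, for all $l,\vx,i$, the Gradient-score of each
copy of feature $i$ at $\Delta(\vx)$ is zero or has the same sign as the
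Gradient-score of feature $i$ at $\vx$.
\end{definition}

By the chain rule, the scores of the copies always add up to the original score.
Preserving explanations means that they do so without cancellation. Faithfulness
of an extension refers to its whole domain, including inputs whose copies disagree.
If cancellation were allowed, faithful extensions would be trivial to find.

\begin{example}
\label{exp_trivial}
For a smooth logit $g$ and large $M$, the logit $g(\vy)+M\sum_i(y_i-z_i)$ defines a
strictly monotonic extension with two copies per feature. For label $1$, every
$y_i$ has a positive score and every $z_i$ a negative score at every input. These
signs are faithful, but they say nothing about $g$.
\end{example}

With four copies, we can have both properties.

\begin{proposition}
\label{prop_extension}
Every binary classifier $\cl$ with a smooth logit has a smooth extension
$\widetilde\cl$ with four copies of each feature such that
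\begin{enumerate}
\item Gradient-scoring is globally strongly faithful to $\widetilde\cl$;
\item at $\Delta(\vx)$, two copies of each feature receive half of its original
Gradient-score and the other two receive $0$, so $\widetilde\cl$ preserves
explanations;
\item $\nabla\widetilde\cl_l$ vanishes exactly at the points $\Delta(\vx)$ with
$\nabla\cl_l(\vx)=0$.
\end{enumerate}
\end{proposition}
\begin{proof}
Let $g$ be the logit, and denote the four copies of the input by
$\vu,\vv,\vy,\vz\in\dom$. Let $L_i$ be the operator that applies $L_{u_i,v_i}$ to
the $i$-th argument of a function. These operators act on different arguments and
commute. Define
\[
H(\vu,\vv,\vc)=(L_1\cdots L_k\,g)(\vc).
\]
By \eqref{eq_secant}, $H$ is smooth on $\dom^3$ and multi-affine in $\vc$, and
$H(\vu,\vv,\vc)=H(\vv,\vu,\vc)$. By \eqref{eq_node}, we have
$\partial H/\partial u_i=(c_i-v_i)\,\rho_i(\vu,\vv,\vc)$, where
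\[
\rho_i(\vu,\vv,\vc)=\int_0^1s\,
\Big(\prod_{i'\neq i}L_{i'}\,\frac{\partial^2g}{\partial x_i^2}\Big)
\big(\vc_{-i},\,v_i+s(u_i-v_i)\big)\,ds .
\]
Each $\rho_i$ is continuous on the compact set $\dom^3$. Choose $M$ with
$M>|\rho_i|$ on $\dom^3$ for all $i$. With $\vc=(\vy+\vz)/2$, let $\widetilde\cl$
be the classifier with logit
\[
G(\vu,\vv,\vy,\vz)=H(\vu,\vv,\vc)
+M\sum_{i=1}^k\big((u_i+v_i)c_i-u_iv_i-y_iz_i\big).
\]
Its partial derivatives are
\begin{align*}
\frac{\partial G}{\partial u_i}&=(c_i-v_i)\big(M+\rho_i(\vu,\vv,\vc)\big),\\
\frac{\partial G}{\partial v_i}&=(c_i-u_i)\big(M+\rho_i(\vv,\vu,\vc)\big),\\
\frac{\partial G}{\partial y_i}&=\frac12\frac{\partial H}{\partial c_i}
+M\Big(\frac{u_i+v_i}2-z_i\Big),\\
\frac{\partial G}{\partial z_i}&=\frac12\frac{\partial H}{\partial c_i}
+M\Big(\frac{u_i+v_i}2-y_i\Big).
\end{align*}
The first two have the signs of $c_i-v_i$ and $c_i-u_i$, which do not depend on
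$u_i$ and $v_i$, respectively. Since $\partial H/\partial c_i$ does not depend on
$c_i$, the last two do not depend on $y_i$ and $z_i$, respectively. Item 1 follows
from Proposition \ref{prop_char}.

If $\vu=\vv=\vx$, all secants are tangents, and
\[
H(\vx,\vx,\vc)=\sum_{I\subseteq\{1,\dots,k\}}\partial_Ig(\vx)\prod_{i\in I}(c_i-x_i),
\]
where $\partial_I$ differentiates once in each feature in $I$. At $\vc=\vx$, this
gives $H=g(\vx)$ and
$\partial H/\partial c_i=\frac{\partial g}{\partial x_i}(\vx)$. Hence,
$G(\vx,\vx,\vx,\vx)=g(\vx)$, so $\widetilde\cl$ is an extension. At this point, the
first two derivatives above are $0$ and the last two equal
$\frac12\frac{\partial g}{\partial x_i}(\vx)$. Item 2 follows by the chain rule.

Finally, suppose that $\nabla G=0$ at some point. The first two derivatives give
$\vu=\vv=\vc$, and the difference of the last two gives $\vy=\vz$. So all four
copies agree, and item 3 follows from item 2.
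\end{proof}

For a polynomial logit of degree $d$ in each feature, the blossom gives an extension
with $d$ copies per feature that preserves explanations and has globally strongly
faithful Gradient-scores. Proposition \ref{prop_extension} replaces $d$ by four and
drops the assumption that the logit is a polynomial. Three copies, in contrast,
share a limitation of cubic polynomials, which have at most two critical values.

\begin{proposition}
\label{prop_three_copies}
Let $\cl$ be differentiable.
\begin{enumerate}
\item If $k\leq3$ and Gradient-scoring is globally strongly faithful to $\cl$, then
each $\cl_l$ has at most two critical values.
\item For any $k$, suppose that a section of some $\cl_l$ along feature $i$ has at
least three critical values. If an extension of $\cl$ preserves explanations and
Gradient-scoring is globally strongly faithful to it, then $m_i\geq4$.
\end{enumerate}
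\end{proposition}
\begin{proof}
For item 1, add ignored features so that $k=3$, and let $f=\cl_l$. Suppose that
$\nabla f$ vanishes at $p,q,r$ with $f(p)<f(q)<f(r)$. By strong faithfulness, a
point that agrees with one of them in two coordinates has the same value under $f$.
No two of $p,q,r$ share a coordinate, since otherwise some point would agree with
each of the two in two coordinates.

Call coordinate $i$ \emph{ordered} if $q_i$ lies between $p_i$ and $r_i$. Among three
coordinates, two are both ordered or both not ordered. Assume that these are $1$
and $2$, and consider $\vx=(p_1,r_2,q_3)$. The section through $\vx$ along the first
feature takes the values
\[
f(q_1,r_2,q_3)=f(q)<f(r)=f(r_1,r_2,q_3),
\]
so it is strictly monotonic. Thus, $f(\vx)>f(q)$ iff $p_1$ and $r_1$ are on the same
side of $q_1$, that is, iff coordinate $1$ is not ordered. The section along the
second feature takes the values
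\[
f(p_1,p_2,q_3)=f(p)<f(q)=f(p_1,q_2,q_3).
\]
Thus, $f(\vx)>f(q)$ iff $p_2$ and $r_2$ are on opposite sides of $q_2$, that is, iff
coordinate $2$ is ordered. This is a contradiction.

For item 2, fix all copies of the other features at their values on the given
section. We obtain a classifier with $m_i$ features to which Gradient-scoring is
globally strongly faithful. At a critical point $t$ of the section, feature $i$ has
score $0$. Since explanations are preserved, all its copies have score $0$ at
$(t,\dots,t)$. The restricted classifier therefore has at least three critical values
for label $l$, and item 1 gives $m_i\geq4$.
\end{proof}

\begin{example}
The polynomial $h(t)=3t^4+4t^3-12t^2$ has critical points $-2,0,1$ with values
$-32,0,-5$. Consider the classifier with logit $\sum_{i=1}^kh(x_i)$ on $[-3,3]^k$.
Proposition \ref{prop_three_copies} applies to each of its features. Hence, the total
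of $4k$ features in Proposition \ref{prop_extension} is optimal for every $k$, even
for additive logits.
\end{example}

Two assumptions deserve a comment. First, the lower bound needs \emph{strong}
faithfulness. For one feature, integrating the positive and negative parts of $g'$
gives $g=g_+-g_-$ with non-decreasing $g_+$ and $g_-$. The logit $g_+(y)-g_-(z)$ then
defines a monotonic extension that preserves explanations, but it can give a zero
score to a copy that has an effect. Second, no fixed number of copies works for
arbitrarily many labels. If a label of a linewise monotonic classifier has probability
above $1/2$ somewhere, it does so at a corner. With $n$ features, there are at most
$2^n$ such labels.

\section{Conclusions}

We asked what a globally faithful explanation implies about the classifier that it
explains. It always limits the number of components of a decision region, and up to
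three features it limits all Betti numbers. From four features on, the Betti numbers
in degrees $1,\dots,k-2$ are unbounded. Four is also the exact number of copies per
feature needed to make Gradient-scoring globally strongly faithful to an arbitrary
binary classifier with a smooth logit, while preserving its predictions and
explanations. An audit that changes one feature at a time can therefore confirm that
the scores give correct advice, but it cannot by itself establish that the decision
rule is simple.

These results concern what faithfulness allows, and they do not say how often trained
models come close to the extremes. Furthermore, our extension is not designed to be
efficient: evaluating $H$ directly takes $2^k$ evaluations of the original logit, and
$M$ can be large. We leave open whether faithful extensions that preserve explanations
can be obtained with a small increase in both evaluation cost and Lipschitz constant.

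\end{document}
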